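# Training the Score on the Calibration Set in Conformal E-Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal e-prediction lets the miscoverage level depend on the data. Gauthier, Bach and Jordan use this freedom to train a coverage policy on the calibration set by leave-one-out, but their score function stays frozen. We ask whether leave-one-out can train the score too, and show that it can. A harmonic extension of the soft-rank e-variable is valid for every learner, with no stability assumption and without the factor of two of the jackknife+. On i.i.d. data, the expected level at which it excludes a label with $n$ observations equals that of sample splitting with $2n-1$. A construction from projective planes gives the same validity with $K$ fits, including $K=5$ and $K=10$. The leave-one-out formula is admissible, and it is optimal among extensions of the soft rank up to a term quadratic in the learner's instability. Within a family containing both soft and hard ranks, the guarantee survives training exactly when a link function is convex. The cost of training appears conditionally on the calibration set, where we give a sharp comparison with the frozen case.

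## 1 INTRODUCTION

Conformal prediction (Vovk et al., 2005) turns a score function into prediction sets with distribution-free guarantees. One observes calibration points $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, that are exchangeable with a test point $Z_{\rm test}=(X_{\rm test},Y_{\rm test})$. A positive score $S$, fixed beforehand, measures how implausible a pair $z=(x,y)$ is. Conformal e-prediction compares this score with the calibration scores through the *soft-rank e-variable* (Wang and Ramdas, 2022; Balinsky and Balinsky, 2024; Koning, 2025),

$$
E(z)=\frac{(n+1)\,S(z)}{S(z)+\sum_{j=1}^n S(Z_j)}. \tag{1}
$$

Because $\mathbb E[E(Z_{\rm test})]\le1$, the sets $\hat C^\alpha(x)=\{y:E(x,y)<1/\alpha\}$ satisfy

$$
\mathbb E\left[\frac{\mathbf 1\{Y_{\rm test}\notin \hat C^{\tilde\alpha}(X_{\rm test})\}}{\tilde\alpha}\right]\le 1 \tag{2}
$$

for every data-dependent level $\tilde\alpha>0$ (Grünwald, 2024; Koning, 2024; Gauthier et al., 2025a). For a constant level, (2) is ordinary $1-\alpha$ coverage.

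Gauthier et al. (2025b) exploit (2) to learn $\tilde\alpha$. They train a coverage policy by leave-one-out on the calibration set, with the loss $\mathrm{Size}+\lambda\tilde\alpha$, so no data need to be reserved for it. However, a policy can only choose among the sets that the score offers, and the quality of these sets depends strongly on the score (Koning and van Meer, 2025; Liu et al., 2026). A clinic with a pretrained model and a hundred labeled cases would like to use those cases to adjust the score as well. Can leave-one-out train the score and still preserve (2)?

The existing ways to train a score each give something up. Splitting uses $r$ points for training and $n-r$ for calibration, which caps the e-variable at $n-r+1$. Cross-conformal e-prediction averages several such e-variables (Vovk, 2025; see also Vovk, 2026). It is valid but has the same cap, so its leave-one-out version excludes no label at any level below $1/2$. Full conformal e-prediction has no such conflict, but it refits for every test feature and candidate label.

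Cross-conformal prediction (Vovk, 2015) and the jackknife+ (Barber et al., 2021) pool ranks across fits. They guarantee coverage of about $1-2\alpha$ at a fixed level, as do the refinements of Gasparin and Ramdas (2025). The minmax jackknife recovers $1-\alpha$ by using the least favorable of the $n$ fits. The closest recent result is that the jackknife+ statistic is a p\*-value (*Jackknife+: new insights, extensions and merging*, 2026). A convex calibrator $f$ therefore turns it into an e-value (Wang, 2024). This route keeps the factor of two, since Jensen's inequality on $[0,2u]$ gives $f(u)\le 1/(2u)$ for $u\le1/2$.

We show that the soft rank needs no correction factor. Write (1) in terms of the ratios $S(Z_j)/S(z)$, and compute the $j$-th ratio with a score trained without $Z_j$. The result is an e-variable for every learner. It trains on $n-1$ points, takes values up to $n+1$, and needs no refitting at test time. We then reduce the number of fits, prove efficiency and optimality, and identify convexity as the property that removes the factor of two.

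Several ingredients come from earlier work. The array of leave-two-out scores and the tournament viewpoint are due to Barber et al. (2021). Lemma A.2 is a known inequality for pairwise comparison matrices (Stein and Mizzi, 2007), which we prove by the standard race of exponential clocks. Our i.i.d. counterexamples adapt the modular-sum learners of Bian and Barber (2023). To our knowledge, the e-variable (3), the projective-plane scheme and the theorems about them are new.

## 2 METHOD

A *learner* $\mathcal A$ maps a finite multiset of observations to a score $\mathcal X\times\mathcal Y\to(0,\infty)$. It may use a pretrained model and a random seed independent of the data, on which we condition. It could fit a temperature, fine-tune a network, or train one from scratch. All maps are assumed measurable.

### 2.1 The Cross-Fitted Soft Rank

Suppose that each calibration point $Z_j$ comes with a score $S^j$ trained without it. In the *leave-one-out scheme*, $S^j=\mathcal A(\{Z_i:i\le n,\ i\ne j\})$.

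**Definition 2.1** (Cross-fitted soft rank). For a candidate $z=(x,y)$, let

$$
E(z)=\frac{n+1}{1+\displaystyle\sum_{j=1}^n \frac{S^j(Z_j)}{S^j(z)}},\qquad \hat C^\alpha(x)=\{y:E(x,y)<1/\alpha\}. \tag{3}
$$

If the learner ignores its input, then (3) is (1). From now on, $E$ denotes (3). Scores that can vanish are handled with the conventions $a/0=\infty$ for $a>0$ and $0/0=1$. Validity extends to them by adding $\varepsilon$ to every score, letting $\varepsilon\to0$ and applying Fatou's lemma.

**Remark 2.2** (Set size in regression). Take $S^j(x,y)=|f^j(x)-y|$ and $\alpha>1/(n+1)$. Every $y\in\hat C^\alpha(x)$ lies within $\sum_jS^j(Z_j)/((n+1)\alpha-1)$ of some prediction $f^j(x)$. Hence

$$
\mathrm{Size}\big(\hat C^\alpha(x)\big)\le \frac{2\sum_jS^j(Z_j)}{(n+1)\alpha-1}+\max_jf^j(x)-\min_jf^j(x).
$$

The first term is the size formula of Gauthier et al. (2025b), evaluated at the held-out residuals.

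### 2.2 Post-hoc Validity

**Theorem 2.3** (Validity of leave-one-out training). *Let $Z_1,\dots,Z_n,Z_{\rm test}$ be exchangeable. For every learner, the leave-one-out scheme satisfies*

$$
\mathbb E[E(Z_{\rm test})]\le1.
$$

*Consequently, (2) holds for every data-dependent level $\tilde\alpha>0$.*

The score and the coverage policy can therefore be trained on the same $n$ points that calibrate them. The proof, in Appendix A, shows that $E(Z_{\rm test})/(n+1)$ is the probability that the test point wins all its matches in a randomized tournament. Each match is judged by a different score, but at most one player can win them all.

**Remark 2.4** (The order of averaging matters). A more obvious extension of (1) uses the held-out scores $S^j(Z_j)$ for calibration and the average $\frac1n\sum_jS^j(z)$ for the candidate. Its expectation can exceed $(n+1)/5$, even on i.i.d. data (Appendix D).

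### 2.3 Training With $K$ Fits

When $n$ fits are too costly, we use $K$ folds together with one small fold that every fit omits.

> **Algorithm 1: Cross-Fitted Soft Rank With $K$ Fits**
>
> **Input:** calibration set, learner $\mathcal A$, integer $K$ such that $K-1$ is a prime power.
>
> **Step 1: Draw the folds.** Set $v=K^2-K+1$. Independently assign each point to fold $0$ with probability $1/v$, and to each fold $k\in\{1,\dots,K\}$ with probability $(K-1)/v$.
>
> **Step 2: Train.** For $k=1,\dots,K$, train score $k$ on the points outside folds $0$ and $k$.
>
> **Step 3: Pool.** Let $S^j$ be score $k$ if $Z_j$ is in fold $k\ge1$, and score $1$ if $Z_j$ is in fold $0$.
>
> **Output:** the function $E$ in (3).

**Theorem 2.5** (Validity with $K$ fits). *The conclusions of Theorem 2.3 hold for Algorithm 1, for every $n$ and every learner.*

The allowed values include $K=3,4,5,6,8,9,10$. With $K=10$, each fit uses on average $81/91\approx89\%$ of the data, and levels down to $1/(n+1)$ are available. Ten-fold cross-conformal e-prediction trains on $90\%$ of the data but stops at $10/(n+10)$.

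The proof, also in Appendix A, places the observations at random in a projective plane of order $K-1$. The folds correspond to the $K$ lines through the test point. The algorithm itself never constructs the plane.

**Remark 2.6** (Fold $0$ cannot be dropped in general). Let the data be a random ordering of $\mathbb Z/5\mathbb Z$, so that $n=4$, and use two ordinary folds of size two. Trained on $\{a,b\}$, the learner gives score $1$ to the solution $t$ of $2t=a+b$, and score $\varepsilon$ to the other points. With probability $1/3$, the test point solves this equation for the first fold. It then also solves it for the second, since all five points sum to zero. The mean of (3) is thus at least $5/(3+12\varepsilon)$, which exceeds $1$ for small $\varepsilon$.

### 2.4 Efficiency and Optimality

The smallest level at which a candidate $z$ is excluded is $1/E(z)$. This is the quantity that the penalty $\lambda\tilde\alpha$ charges for, and it is affine in the ratios in (3).

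We compare with a benchmark that has extra data. Let $S^\circ$ be trained on an independent sample from the same distribution. This sample has size $n-1$ for leave-one-out, and size $\mathrm{Binomial}(n-1,1-K/v)$ for Algorithm 1. Let $E^\circ$ be the soft rank (1) with the frozen score $S^\circ$ and all $n$ calibration points.

**Theorem 2.7** (Each observation counts twice). *Let the data be i.i.d. The following hold for either scheme and every learner.*

*(i) For every $z$, $\ \mathbb E[1/E(z)]=\mathbb E[1/E^\circ(z)]$.*

*(ii) Let $\mathcal Y$ be finite, and fix a rule $x\mapsto C(x)\subsetneq\mathcal Y$. Let $\alpha_C$ be the smallest level at which $\hat C^\alpha(X_{\rm test})\subseteq C(X_{\rm test})$, and define $\alpha_C^\circ$ in the same way from $E^\circ$. Then $\mathbb E[\alpha_C]\le\mathbb E[\alpha^\circ_C]$. In particular, for every $\lambda>0$,*

$$
\mathbb E\Big[\inf_{\alpha>0}\big\{\mathrm{Size}(\hat C^\alpha(X_{\rm test}))+\lambda\alpha\big\}\Big]\le \mathbb E\big[\mathrm{Size}(C(X_{\rm test}))+\lambda\alpha_C^\circ\big].
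$$

The rule $C$ may depend on the distribution and on the pretrained model, but not on either sample. No stability is assumed.

Could another formula use the same fits better? Write $a_j=S^j(Z_j)$ and $b_j=S^j(z)$. A *pooling rule* is a nonnegative symmetric function $\Phi$ of the $n$ pairs $(a_j,b_j)$. We call it *valid* if it gives an e-variable under leave-one-out for every sample space, exchangeable law and learner. Let $\Phi^*$ be the rule (3).

**Theorem 2.8** (Optimality). *Let $\Phi$ be a valid pooling rule.*

*(i) If $\Phi\ge\Phi^*$ everywhere, then $\Phi=\Phi^*$.*

*(ii) If $\Phi$ equals the soft rank (1) whenever $b_1=\dots=b_n$, then everywhere*

$$
\Phi\le\Big(1+\frac{(\rho-1)^2}{4\rho}\Big)\Phi^*,\qquad \rho=\frac{\max_jb_j}{\min_jb_j}.
$$

For example, if the $n$ fits agree on a candidate's score to within $20\%$, then no valid extension of the soft rank exceeds ours there by even $1\%$. Both theorems are proved in Appendix B.

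### 2.5 The Factor of Two: Insights From General Links

The jackknife+ uses the same fits as (3), yet it loses a factor of two. To explain the difference, we place both methods in one family. Let $\psi:\mathbb R\to[0,\infty)$ be a nondecreasing *link*, and let $\Delta_j(z)=\log S^j(z)-\log S^j(Z_j)$. Define

$$
E_\psi(z)=\sup\Big\{\psi(t):\ \psi(t)+\sum_{j=1}^n\psi\big(t-\Delta_j(z)\big)\le n+1\Big\},\qquad \sup\emptyset=0. \tag{4}
$$

This construction is in the spirit of conformal risk control (Angelopoulos et al., 2024). The link $\psi=\exp$ gives (3). The link $\psi(t)=\mathbf 1\{t\ge0\}/\alpha$ gives $1/\alpha$ when

$$
1+\#\{j:S^j(Z_j)\ge S^j(z)\}\le\alpha(n+1),
$$

and gives $0$ otherwise. This is the rank test behind the jackknife+.

**Theorem 2.9** (Convexity decides validity). *Let $\psi$ be a link and let the data be exchangeable.*

*(i) With a frozen score, $\mathbb E[E_\psi(Z_{\rm test})]\le1$.*

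*(ii) For either scheme and every learner, $\mathbb E[E_\psi(Z_{\rm test})]\le2$. If $\psi$ is convex, the bound is $1$.*

*(iii) If $\psi$ is not convex, there are $c>0$, a sample size, an i.i.d. law and a learner for which leave-one-out gives $\mathbb E[E_{c\psi}(Z_{\rm test})]>1$.*

Thus all positive multiples of a link remain valid after training if and only if the link is convex. The proof is in Appendix C. The constant $2$ is tight for step functions (Barber et al., 2021, Theorem 2). Part (ii) also shows that, with the folds of Algorithm 1, cross-conformal prediction has coverage at least $1-2\alpha$ without the usual remainder term.

### 2.6 Reusing the Calibration Set

The guarantees so far average over the calibration set, whereas a deployed system keeps one set for many predictions. Let $D$ consist of the calibration data and the fold assignment, and put $\Gamma=\mathbb E[E(Z_{\rm test})\mid D]$. Conditionally on $D$, inequality (2) holds for every policy with $\Gamma$ in place of $1$.

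**Theorem 2.10** (The conditional cost of training). *Let the data be i.i.d. and let $0<t<n$.*

*(i) The supremum of $\mathbb P(\Gamma\ge1+t)$ over distributions and frozen scores equals $(1-t/n)^n$.*

*(ii) For Algorithm 1 and every learner, $\mathbb P(\Gamma\ge K(1+t))\le e^{-t}$.*

*(iii) For leave-one-out, the supremum of $\mathbb P(\Gamma\ge1+t)$ over distributions and learners lies between $\frac{1-t/n}{1+t}$ and $\frac1{1+t}$.*

Part (i) is a soft-rank counterpart of the Beta law of split conformal prediction (Vovk, 2012). Unlike the Hoeffding bound of Balinsky and Balinsky (2025), it needs no bound on the score. The exponential tail survives $K$ fits at scale $K$. Under leave-one-out, Markov's inequality is asymptotically the best possible bound. The proof is in Appendix D.

## 3 EXACT EVALUATION

We compare the methods on an example that can be solved in closed form. The numbers below are evaluations of formulas, and no simulation is involved. As in Gauthier et al. (2025b), we take $n=100$, ten labels and $\lambda=50$.

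The feature is uniform on $30$ values and determines the label. The learner gives $(x,y)$ score $1$ if it has seen $x$ with a label other than $y$, and score $\varepsilon$ otherwise. We report the limit $\varepsilon\to0$.

Under every method, the true label has e-value $1$ and the nine wrong labels share an exclusion level $p$. The best policy returns either all labels at a vanishing level or one label at level $p$, so its loss is $\min\{10,\,1+50p\}$. With $q=29/30$, the law of $p$ is as follows.

- **Splitting with $r$ training points.** We have $p=1$ with probability $q^r$, and $p=1/(101-r)$ otherwise.
- **Cross-conformal e-prediction with $K$ folds of size $m$.** The test feature is unseen with probability $q^{100}$, and then $p=1$. It appears in exactly one fold with probability $K(q^{100-m}-q^{100})$, and then $p=1/(m+1-m/K)$. Otherwise $p=1/(m+1)$.
- **Leave-one-out soft rank.** Again $p=1$ with probability $q^{100}$. The test feature appears exactly once with probability $\frac{100}{30}q^{99}$, and then $p=2/101$. Otherwise $p=1/101$.

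**Table 1:** Performance of the best coverage policy for each e-variable.

| Method | Mean size | Mean level | Mean loss |
|---|---|---|---|
| Best split ($r=63$) | 2.06 | 0.023 | 3.22 |
| Cross-conformal e-prediction, $K=2$ | 1.30 | 0.025 | 2.53 |
| Cross-conformal e-prediction, $K=5$ | 1.30 | 0.048 | 3.70 |
| Cross-conformal e-prediction, $K=10$ | 1.30 | 0.089 | 5.76 |
| Leave-one-out soft rank (3) | 1.30 | 0.011 | 1.84 |

Averaging gets worse as $K$ grows, because each fold resolves fewer levels. Formula (3) returns the same sets as the averaged e-variables at less than half the mean level.

## 4 CONCLUSION

Leave-one-out can train the score of a conformal e-predictor along with its coverage policy, and the marginal post-hoc guarantee is unchanged. The same holds with $K$ fits after a small change to the folds. The soft rank permits this because its link is convex, while the step function behind ordinary ranks is not.

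Two limitations remain. First, a single fit that gives a candidate a very small score can keep that candidate in the set. For this reason (3) does not dominate averaging pointwise when the learner is unstable. Second, we do not know whether fold $0$ can be removed for i.i.d. data, or for exchangeable data with $K\ge3$.

# Supplementary Materials

Throughout, $N=n+1$ and $Z_N=Z_{\rm test}$.

## A PROOF OF THEOREMS 2.3 AND 2.5

We first embed the observed scores in an array that treats all $N$ points alike.

**Lemma A.1.** *Let the data be exchangeable. For either scheme, there is a positive random array $(R_{ij})_{i\ne j}$, indexed by $\{1,\dots,N\}$, such that:*

*(a) its law is unchanged when the same permutation is applied to both indices;*

*(b) $(R_{jN},R_{Nj})_{j\le n}$ has the same law as $(S^j(Z_j),S^j(Z_{\rm test}))_{j\le n}$.*

*Proof.* For leave-one-out, let $R_{ij}$ be the value at $Z_i$ of the score trained on $\{Z_l:l\le N,\ l\ne i,j\}$. Permuting the data permutes the array, which gives (a). Property (b) holds by definition.

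For Algorithm 1, take the projective plane over the field with $K-1$ elements. It has $v=K^2-K+1$ points, which we call locations. Each line contains $K$ locations, each location lies on $K$ lines, and two distinct locations lie on exactly one line. For every location $w$, fix a numbering $\ell_1(w),\dots,\ell_K(w)$ of the lines through it.

Draw $W_1,\dots,W_N$ independently and uniformly among the locations, independently of the data. Let $L_{ij}$ be the line through $W_i$ and $W_j$ if they differ, and $\ell_1(W_i)$ if they coincide. Thus $L_{ij}=L_{ji}$. Let $R_{ij}$ be the value at $Z_i$ of the score trained on $\{Z_l:W_l\notin L_{ij}\}$. The pairs $(Z_i,W_i)$ are exchangeable, and permuting them permutes the array. This gives (a).

For (b), put $j\le n$ in fold $0$ if $W_j=W_N$, and in fold $k$ if $W_j\in\ell_k(W_N)\setminus\{W_N\}$. These $K+1$ sets of locations partition the plane and have sizes $1,K-1,\dots,K-1$. Given $W_N$ and the data, the folds therefore have exactly the law of Step 1.

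The observations located off $\ell_k(W_N)$ are the calibration points outside folds $0$ and $k$, as in Step 2. Finally, $L_{jN}=\ell_k(W_N)$ for $j$ in fold $k\ge1$, and $L_{jN}=\ell_1(W_N)$ for $j$ in fold $0$, as in Step 3. ∎

**Lemma A.2** (Stein and Mizzi, 2007). *For every positive array $(R_{ij})$, the numbers $x_i=\big(1+\sum_{j\ne i}R_{ji}/R_{ij}\big)^{-1}$ satisfy $\sum_ix_i\le1$.*

*Proof.* Let $\xi_1,\dots,\xi_N$ be independent standard exponentials. Say that $i$ beats $j$ if $\xi_i/R_{ij}<\xi_j/R_{ji}$. Conditioning on $\xi_i$ gives

$$
\mathbb P(i\text{ beats every }j\ne i)=\mathbb E\exp\Big(-\xi_i\sum_{j\ne i}\frac{R_{ji}}{R_{ij}}\Big)=x_i .
$$

These $N$ events are disjoint. ∎

*Proof of the theorems.* Using (b), then (a), then Lemma A.2,

$$
\mathbb E[E(Z_{\rm test})]=N\,\mathbb E[x_N]=\mathbb E\Big[\sum_ix_i\Big]\le1 .
$$

Inequality (2) follows from the pointwise bound $\mathbf 1\{E\ge1/\tilde\alpha\}/\tilde\alpha\le E$. ∎

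## B PROOF OF THEOREMS 2.7 AND 2.8

*Proof of Theorem 2.7.* In Algorithm 1, whichever fold contains $j$, every other calibration point enters the training set of $S^j$ independently with probability $1-K/v$. In both schemes, $S^j$ therefore has the law of $S^\circ$ and is independent of $(Z_j,X_{\rm test})$. For every nonnegative function $h$, it follows that

$$
\mathbb E\big[S^j(Z_j)\,h(S^j,X_{\rm test})\big]=\mathbb E\big[S^\circ(Z_j)\,h(S^\circ,X_{\rm test})\big]. \tag{5}
$$

Taking $h(S,x)=1/S(z)$ and summing over $j$ proves (i).

For (ii), take $h(S,x)=\max_{y\notin C(x)}1/S(x,y)$. Since $\alpha_C=\max_{y\notin C(X_{\rm test})}1/E(X_{\rm test},y)$, we have

$$
N\alpha_C\le1+\sum_jS^j(Z_j)\,h(S^j,X_{\rm test}),\qquad N\alpha_C^\circ=1+\sum_jS^\circ(Z_j)\,h(S^\circ,X_{\rm test}).
$$

Now (5) gives $\mathbb E[\alpha_C]\le\mathbb E[\alpha_C^\circ]$. Choosing $\alpha=\alpha_C$ in the infimum gives the last claim. ∎

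*Proof of Theorem 2.8.* Every positive array $(R_{ij})$ arises from some learner. To see this, let the data be a random ordering of distinct points $z_1,\dots,z_N$. When trained on all points except $z_i$ and $z_j$, let the learner give them scores $R_{ij}$ and $R_{ji}$. Validity then implies

$$
\sum_{i=1}^N\Phi_i\le N,\qquad\text{where }\Phi_i=\Phi\big((R_{ji},R_{ij})_{j\ne i}\big). \tag{6}
$$

Fix pairs $(a_j,b_j)_{j\le n}$, and set $R_{jN}=a_j$ and $R_{Nj}=b_j$. Then $\Phi_N$ is the value of $\Phi$ at these pairs. We complete the array in two ways.

(i) Put $s_j=a_j/b_j$ for $j\le n$ and $s_N=1$. Set $R_{jl}=s_j$ for distinct $j,l\le n$. Then $R_{ji}/R_{ij}=s_j/s_i$ for all $i\ne j$. Hence $\Phi_i^*=Ns_i/\sum_ls_l$, and these values sum to $N$. If $\Phi\ge\Phi^*$, then (6) forces $\Phi_N=\Phi_N^*$.

(ii) Set $R_{jl}=a_j$ for distinct $j,l\le n$, and put $A=\sum_ja_j$. For $j\le n$, all second coordinates in the argument of $\Phi_j$ equal $a_j$. By assumption, $\Phi_j=Na_j/(A+b_j)$. Then (6) gives

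$$
\frac{\Phi_N}N\le1-\sum_{j=1}^n\frac{a_j}{A+b_j}=\sum_{j=1}^n\frac{a_j}A\,u_j,\qquad\text{where } u_j=\frac{b_j}{A+b_j}.
$$

On the other hand,

$$
\frac{\Phi_N^*}N=\Big(1+\sum_{j=1}^n\frac{a_j}{b_j}\Big)^{-1}=\Big(\sum_{j=1}^n\frac{a_j}A\,\frac1{u_j}\Big)^{-1}.
$$

These are the arithmetic and harmonic means of the $u_j$ with the same weights. Kantorovich's inequality states that their ratio is at most $(\rho+1)^2/(4\rho)$ whenever $\max_ju_j/\min_ju_j\le\rho$. This condition holds because $b/(A+b)$ increases with $b$ while $1/(A+b)$ decreases. ∎

## C PROOF OF THEOREM 2.9

Take the array of Lemma A.1, and set $\Delta_{ij}=\log R_{ij}-\log R_{ji}$ and $\Delta_{ii}=0$. Call $t$ *feasible for $i$* if $\sum_{j=1}^N\psi(t-\Delta_{ij})\le N$. Let $e_i$ be the supremum of $\psi(t)$ over such $t$, with $\sup\emptyset=0$. By Lemma A.1,

$$
\mathbb E[E_\psi(Z_{\rm test})]=\frac1N\,\mathbb E\Big[\sum_ie_i\Big].
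$$

Fix a realization of the array. Let $I$ be the set of indices that have a feasible point, and choose any feasible $t_i$ for each $i\in I$. We may assume $I\neq\emptyset$. It suffices to bound $M=\sum_{i\in I}\psi(t_i)$ uniformly over these choices.

Put $\eta_{ij}=t_i-t_j-\Delta_{ij}$, so that $\eta_{ji}=-\eta_{ij}$. Since $\psi\ge0$, feasibility gives

$$
\sum_{j\in I}\psi(t_j+\eta_{ij})\le N\qquad\text{for every }i\in I. \tag{7}
$$

**Frozen score.** Here $\Delta_{ij}=\log S(Z_i)-\log S(Z_j)$. Choose $i\in I$ to maximize $t_i-\log S(Z_i)$. Then $\eta_{ij}\ge0$ for all $j\in I$, and (7) gives $M\le N$. This proves (i).

**General link.** At least one of $\eta_{ij}$ and $\eta_{ji}$ is nonnegative, so

$$
\psi(t_i)\psi(t_j+\eta_{ij})+\psi(t_j)\psi(t_i+\eta_{ji})\ge\psi(t_i)\psi(t_j).
$$

Multiplying (7) by $\psi(t_i)$ and summing over $i$ gives $NM\ge M^2/2$. Hence $M\le2N$.

**Convex link.** Let $g_j\ge0$ be a subgradient of $\psi$ at $t_j$. By (7),

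$$
M+\sum_{j\in I}g_j\eta_{ij}\le N\qquad\text{for every }i\in I.
$$

If all the $g_j$ vanish, then $M\le N$. Otherwise, multiply by $g_i$ and sum over $i$. The term $\sum_{i,j}g_ig_j\eta_{ij}$ vanishes by antisymmetry, so again $M\le N$. This completes (ii).

**Nonconvex link.** A monotone midpoint-convex function on $\mathbb R$ is convex. So there are $t\in\mathbb R$ and $h>0$ with

$$
m:=\tfrac14\psi(t-h)+\tfrac12\psi(t)+\tfrac14\psi(t+h)<\psi(t).
$$

Choose $c>0$ with $cm<1<c\psi(t)$. Let the data be i.i.d. uniform on the circle $\mathbb R/\mathbb Z$, and let $g$ be the indicator of $[0,\frac12)$. Trained on a multiset $B$, the learner returns the score

$$
z\mapsto\exp\Big(h\,g\Big(3z+\sum_{b\in B}b\Big)\Big).
$$

With $T=\sum_{i\le n}Z_i$, this gives

$$
\Delta_j(Z_{\rm test})=h\big[g(3Z_{\rm test}+T-Z_j)-g(T+2Z_j)\big].
$$

For $n\ge3$ and $j\ne l$, the variables $T,Z_{\rm test},Z_j,Z_l$ are independent and uniform. Given $(T,Z_{\rm test})$, the $\Delta_j$ are therefore pairwise independent.

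The second indicator is a fair coin. Shifting $Z_j$ by $\frac12$ preserves it and flips the first, so the two indicators are independent fair coins. Hence $\Delta_j$ takes the values $-h,0,h$ with conditional probabilities $\frac14,\frac12,\frac14$. Chebyshev's inequality gives

$$
\frac1{n+1}\Big(c\psi(t)+\sum_{j=1}^nc\psi(t-\Delta_j)\Big)\longrightarrow cm<1
$$

in probability. Thus $E_{c\psi}(Z_{\rm test})\ge c\psi(t)>1$ with probability tending to one. Taking $n$ large proves (iii). ∎

## D PROOF OF THEOREM 2.10 AND REMARK 2.4

**Part (i).** Let $V_i=\xi_i/S(Z_i)$, where the $\xi_i$ are independent standard exponentials, independent of the data. The $V_i$ are i.i.d. with a continuous distribution function $F$. As in Lemma A.2,

$$
E(Z_{\rm test})=N\,\mathbb P\Big(V_N<\min_{i\le n}V_i\ \Big|\ Z_1,\dots,Z_N\Big).
$$

Therefore $\Gamma=N\,\mathbb E[U\mid D]$, where $U=F(\min_{i\le n}V_i)$ is the minimum of $n$ independent uniform variables.

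Suppose that $G=\{\Gamma\ge1+t\}$ has positive probability, and write $\mathbb P(G)=(1-u)^n$ with $u\in[0,1)$. Among events of this probability, $\{U\ge u\}$ maximizes the conditional mean of $U$. Since $G$ is determined by $D$,

$$
1+t\le N\,\mathbb E[U\mid G]\le N\,\mathbb E[U\mid U\ge u]=N\Big(u+\frac{1-u}N\Big)=1+nu.
$$

Hence $u\ge t/n$, which is the upper bound. The same argument shows that $\mathbb P(G)=0$ when $t\ge n$. In particular, $\mathbb P(G)\le e^{-t}$ for all $t>0$.

For sharpness, let the score equal $L$ with probability $\pi\in(t/n,1)$, and $1$ otherwise. With probability $(1-\pi)^n$, all calibration scores equal $1$. On that event,

$$
\Gamma=1-\pi+\frac{\pi NL}{L+n},
$$

which tends to $1+n\pi>1+t$ as $L\to\infty$. Letting $\pi$ decrease to $t/n$ completes the proof.

**Part (ii).** Condition on the fold assignment. One of the $K$ scores serves as $S^j$ for $m\ge n/K$ indices $j$, and none of these points is in its training set. Condition also on that training set. Let $E'$ be the frozen soft rank formed from this score and these $m$ points. Dropping the other ratios from (3) gives

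$$
E\le\frac{n+1}{m+1}\,E'\le KE'.
$$

The claim follows by applying the bound $e^{-t}$ from part (i) to $E'$.

**Part (iii).** The upper bound is Markov's inequality together with Theorem 2.3.

For the lower bound, let the data be i.i.d. uniform on $\mathbb R/\mathbb Z$, and fix $\delta,\varepsilon\in(0,1)$. Trained on $B$, the learner gives $z$ score $\varepsilon$ if $z+\sum_{b\in B}b\in[0,\delta)$, and score $1$ otherwise.

The event $G=\{\sum_{i\le n}Z_i\in[0,\delta)\}$ has probability $\delta$. On it, $S^j(Z_j)=\varepsilon$ for every $j$. Given $D$, each $S^j(Z_{\rm test})$ equals $\varepsilon$ with probability $\delta$. On $G$, each ratio in (3) thus has conditional mean at most $\delta+\varepsilon$. Jensen's inequality gives

$$
\Gamma\ge\frac{n+1}{1+n(\delta+\varepsilon)}\qquad\text{on }G.
$$

The right-hand side equals $1+t$ when $\delta=\frac{1-t/n}{1+t}-\varepsilon$. Letting $\varepsilon\to0$ proves the lower bound. ∎

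**Remark 2.4.** Use the learner of part (iii) with $\delta=\frac12$. The event $G\cap\{S^1(Z_{\rm test})=1\}$ has probability $\frac14$. On it, the held-out scores sum to $n\varepsilon$ and the averaged test score is at least $1/n$. The statistic of Remark 2.4 is then at least $(n+1)/(1+n^2\varepsilon)$. Its expectation exceeds $(n+1)/5$ as soon as $n^2\varepsilon<\frac14$. ∎
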